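# HELLINGER ENTROPY AND LOCAL MINIMAX RATES FOR INTERVAL CENSORED OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

Consider an event time that is observed through a finite, positive number of inspections, at random times independent of it. We show that on every Hellinger ball, of any centre and any radius $\delta$, the maximum likelihood estimator has squared Hellinger risk, truncated at $\delta^2$, at most an absolute constant times the minimax risk on the concentric ball of radius $3\delta$. No regularity is assumed and no logarithm is lost. When the inspection times have no atoms, we also determine the Hellinger entropy of the model, up to constants in its value and argument. This settles a conjecture of van de Geer (1993) on two inspections. The conjectured order is correct if their joint density is bounded above and away from zero, and it fails for a density that lies in every $L_p$, $p<\infty$. We also find all orders of the minimax risk that two inspections with a joint density can produce.

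*Key words and phrases.* Entropy, Hellinger distance, interval censoring, local minimax risk, maximum likelihood, rates of convergence.

## 1. Introduction.

In this paper, we study how the Hellinger entropy and the rate of convergence under interval censoring depend on the law of the inspection times. For one inspection, van de Geer (1993) proved that the $\delta$-entropy is $O(1/\delta)$ and that the maximum likelihood estimator (MLE) converges at rate $n^{-1/3}$, whatever this law is. For two inspections she proved consistency. Her Example 4.8(b) conjectures that the entropy then has order
$$\delta^{-1}\log^{1/2}(1/\delta),\tag{1.1}$$
which corresponds to the rate $n^{-1/3}(\log n)^{1/6}$. No condition on the two times is stated there.

Let $\mathscr F$ be the set of probability measures on $(0,1)$, and let $Y$ have law $F_0\in\mathscr F$. Any other open interval can be treated by a change of time scale. Independently of $Y$, inspections take place at $0<T_1<\dots<T_K<1$, where $1\le K<\infty$ and $K$ may be random. Put $T_0=0$ and $T_{K+1}=1$. We observe the inspection times and the interval $(T_j,T_{j+1}]$ that contains $Y$. There are $n\ge2$ independent observations. We call the scheme *atomless* if every fixed $t$ has probability zero of being an inspection time.

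An interval $I=(s,t]$ with $0\le s<t\le1$ will be called a *cell*. On the set $\mathscr I$ of cells, define the $\sigma$-finite measure
$$G(S)=E\,\#\{j:(T_j,T_{j+1}]\in S\}.$$
Then $G\{I:y\in I\}=1$ for $0<y<1$. An observation with cell $I$ has likelihood $F(I)$, and the Hellinger distance between two laws of an observation is given by
$$h^2(F,F')=\frac12\int\Big(\sqrt{F(I)}-\sqrt{F'(I)}\Big)^2dG(I).$$
Write $dP_0=F_0(I)\,dG$, and let $P_n$ be the empirical law of the observed cells. The MLE $\hat F_n$ is any measurable maximizer of $\int\log F(I)\,dP_n$ over $\mathscr F$.

Let $\mathscr F(F_0,\delta)=\{F\in\mathscr F:h(F,F_0)\le\delta\}$, and
$$R_n(F_0,\delta)=\inf_{\check F}\sup_{F\in\mathscr F(F_0,\delta)}E_F\,h^2(\check F,F).$$
The estimators $\check F$ may depend on $F_0$, $\delta$ and the scheme. Since $h\le1$, the global minimax risk is $R_n=R_n(F_0,1)$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

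Our first result is that, for every scheme and all $n\ge 2$, $F_0$ and $\delta>0$,
$$\sup_{F\in\mathscr F(F_0,\delta)}E_F\min\{h^2(\hat F_n,F),\delta^2\}\le C\,R_n(F_0,3\delta).\tag{1.2}$$
The truncation is necessary, because a competitor who is told the ball can return its centre. Both sides of (1.2) are compared with an explicit local dimension. It follows that, in this model, the bracketing condition and the entropy sum in Theorem 4.5 of van de Geer (1993) can be replaced by a bound on the local metric entropy at one scale.

The second result concerns the $\delta$-entropy $\mathscr H(\delta)$ of $(\mathscr F,h)$. For a Borel set $S$ of cells, let
$$b(S)=\sup_{0<y<1}G\{I\in S:y\in I\},\qquad V(S)=\inf_\nu\int_S\frac{dG(I)}{\nu(\bar I)},$$
where $\nu$ ranges over the probability measures on $[0,1]$ and $\bar I$ is the closure of $I$. Put
$$v(\lambda)=\inf\{V(S):b(S^c)\le\lambda\}.$$
Thus we discard a set of cells that has probability at most $\lambda$ under every $F$, and add up the reciprocal lengths of the others in the best time scale. For atomless schemes and $0<\delta\le1/4$, we prove that
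$$c\,\frac{\sqrt{v(C\delta^2)}}{\delta}\le\mathscr H(\delta)\le C\,\frac{\sqrt{v(\delta^2/2)}}{\delta}.\tag{1.3}$$
For such schemes, (1.1) therefore holds exactly when $v(\lambda)\asymp\log(1/\lambda)$.

Let us relate this to earlier work. Consistency for random $K$ was studied by Schick and Yu (2000) and van der Vaart and Wellner (2000). For two inspections, the upper bound $n^{-1/3}(\log n)^{1/6}$ is known under regularity conditions [van de Geer (1996, 2000) and Geskus and Groeneboom (1999)]; see Gao and Wellner (2013) for multivariate censoring. Van de Geer's method discards the observations where the true density is small and weights the rest by its reciprocal. Our $b$ and $V$ are versions of these two steps that do not involve $F_0$.

When the density of two inspection times is positive on the diagonal, Birgé (1999) found the minimax rate $(n\log n)^{-1/3}$ for the distribution function itself. Groeneboom and Ketelaars (2011) compute the logarithm in the Hellinger distance of a local perturbation, which also underlies (1.1). Han, Martínez León and Qian (2026) prove local optimality of the MLE, up to logarithms, for Gaussian and Poisson mixtures. They localize in the sample space, whereas we localize in the model.

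Our lower bounds concern the largest risk on a ball. We do not claim a matching lower bound for the risk of the MLE at each single $F_0$.

The starting point is the basic inequality for convex models, in the form used by van de Geer (2000). On the cells with $F_0(I)>0$, let
$$g_F(I)=\frac{F(I)-F_0(I)}{F(I)+F_0(I)}.$$
This is concave in $F$, bounded by $1$ in absolute value, and satisfies
$$|g_F(I)-g_{F'}(I)|\le 2|F(I)-F'(I)|/F_0(I).\tag{1.4}$$
We write $\|\cdot\|_W$ for the norm of $L_2(W)$.

**LEMMA 1.1.** *We have $\int g_{\hat F_n}dP_n\ge0$. Moreover, for all $F\in\mathscr F$,*
$$h^2(F,F_0)\le-\int g_F\,dP_0\le2h^2(F,F_0),\qquad\|g_F\|_{P_0}\le2h(F,F_0).$$

PROOF. Comparing $\hat F_n$ with $(\hat F_n+F_0)/2$ gives $0\le\int\log(1+g_{\hat F_n})\,dP_n\le\int g_{\hat F_n}dP_n$. Next, let
$$Q=\int\frac{(F(I)-F_0(I))^2}{F(I)+F_0(I)}\,dG.$$
Then $2h^2(F,F_0)\le Q\le4h^2(F,F_0)$, while $\int g_F\,dP_0=-Q/2$ and $\|g_F\|_{P_0}^2\le Q$. □

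The main idea is to partition $(0,1)$ according to the *mean* of the estimator. Markov's inequality then confines the estimator to a class that has small entropy once finitely many masses are fixed. Concavity allows us to vary those masses without losing a logarithm.

Section 2 collects the tools and defines the local dimension. Section 3 proves (1.2). In Section 4 we compute the largest local dimension, and in Section 5 the entropy; both sections end with examples. Section 6 describes the rates that are possible with two inspections.

## 2. Entropy, probability inequalities and a local dimension.

Let $\mathscr H(u,\cdot,\cdot)$ denote the logarithm of the smallest number of balls of radius $u$ that cover a class, and let $\mathscr H^B$ denote entropy with bracketing. We use four known results.

**(A)** If $W$ is a measure on $[0,1]$ with total mass $w$, the nondecreasing functions with values in $[0,L]$ have $u$-entropy with bracketing at most $CL\sqrt w/u$ for $\|\cdot\|_W$, for all $u>0$ [Birman and Solomjak (1967); van de Geer (1993), Lemma 2.2].

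**(B)** Suppose that $|g|\le1$ and $\|g\|_{P_0}\le\sigma\le2$ for all $g\in\mathscr G$. If $0<z\le\sigma^2$ and
$$\sqrt n\,z\ge C\int_0^\sigma\sqrt{1+\mathscr H^B(u,\mathscr G,\|\cdot\|_{P_0})}\,du,$$
then the event $\sup_{\mathscr G}|\int g\,d(P_n-P_0)|\ge z$ has outer probability at most $C\exp[-cnz^2/\sigma^2]$ [van de Geer (2000), Theorem 5.11].

**(C)** For $\mathscr F'\subset\mathscr F$ and $u>0$, some estimator has squared Hellinger risk at most $C\{u^2+(1+\mathscr H(u,\mathscr F',h))/n\}$ throughout $\mathscr F'$ [Le Cam (1973); Birgé (1983)].

**(D)** Suppose that relatively open sets $U_1,\dots,U_m$ cover a simplex with $m$ vertices, and that the $k$th barycentric coordinate is positive on $U_k$. Then $\bigcap_kU_k\ne\emptyset$. This is the theorem of Knaster, Kuratowski and Mazurkiewicz (1929), applied to a closed shrinking of the cover.

Let $\mathscr S(y,y')$ be the set of cells that contain exactly one of $y$ and $y'$. For $y<y'$, such a cell has an endpoint in $[y,y')$. We have $G(\mathscr S(y,y'))\le2$, and, because $K\ge1$, this measure tends to $2$ as $y\downarrow0$ and $y'\uparrow1$. In particular, $(\mathscr F,h)$ has diameter $1$.

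For an open interval $B\subset(0,1)$, define, with $0/0=0$,
$$D_F(B)=\sup_{y,y'\in B}\int_{\mathscr S(y,y')}\frac{F(B)^2}{F(B)+F(I)}\,dG(I).$$
This measures how well one observation detects a rearrangement of the mass inside $B$. It increases with $B$, and $D_F(B)\le2F(B)$. Call $B$ *heavy* for $F$ if $D_F(B)>1/n$.

The *local dimension* $d_n(F)$ is the smallest $d$ for which there are points $0=x_0<\dots<x_d=1$ such that none of the gaps $(x_{k-1},x_k)$ is heavy. Partitions that equalize an interval function go back to Birman and Solomjak (1967). Put
$$d_n(F_0,\delta)=\max\{d_n(F):F\in\mathscr F(F_0,\delta)\}.$$

**LEMMA 2.1.** *We have $2\le d_n(F)\le2n$. The largest number $r$ of disjoint heavy intervals satisfies $d_n(F)/3\le r\le d_n(F)-1$.*

PROOF. The interval $(0,1)$ is heavy, since $D_F((0,1))\ge1$. The gaps between the quantiles of $F$ at the levels $j/(2n)$ are not heavy. This proves the first assertion.

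Take a partition with $d=d_n(F)$ gaps, none of them heavy. Every heavy interval contains one of $x_1,\dots,x_{d-1}$. By minimality, the $\lfloor d/2\rfloor\ge d/3$ disjoint intervals $(x_{2j-2},x_{2j})$ are heavy. □

Let $\mathscr I_1(B)$ and $\mathscr I_2(B)$ be the sets of cells with exactly one and exactly two endpoints in $B$.

**LEMMA 2.2.** *For measurable $w\ge0$, each of*
$$\int_{\mathscr I_1(B)}w\,dG\qquad\text{and}\qquad\sup_y\int_{\mathscr I_2(B)}1_{\{y\in I\}}\,w\,dG$$
*is at most $\sup_{y,y'\in B}\int_{\mathscr S(y,y')}w\,dG$. In particular, with $p=F(B)$,*
$$\int_{\mathscr I_1(B)}\frac{p^2}{p+F(I)}\,dG\le D_F(B),\qquad\int_{\mathscr I_2(B)}F(I)\,dG\le2D_F(B).\tag{2.1}$$

PROOF. If $y$ and $y'$ tend to opposite ends of $B$, each cell of $\mathscr I_1(B)$ eventually belongs to $\mathscr S(y,y')$. If $y$ is fixed and $y'$ tends to an end, the same holds for each cell of $\mathscr I_2(B)$ that contains $y$. Apply Fatou's lemma.

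On $\mathscr I_2(B)$ we have $p^2/(p+F(I))\ge p/2$. Hence $p\,G\{I\in\mathscr I_2(B):y\in I\}\le2D_F(B)$. For $p>0$, integration over $y\in B$ with respect to $F/p$ gives the last inequality. For $p=0$ it is trivial. □

We also need a form of the Hardy–Littlewood maximal inequality.

**LEMMA 2.3.** *Let $F\in\mathscr F$, and let $\nu$ be a probability measure on $[0,1]$. For $u>0$, let $O_u$ be the union of all nondegenerate intervals $J\subset[0,1]$ with $\nu(\bar J)>uF(J)$. Then $F(O_u)\le4/u$.*

PROOF. A union of nondegenerate intervals is the union of countably many of them, so it suffices to treat finite families. After removing redundant intervals, no point belongs to three members. No point then belongs to more than four of their closures. Hence $\sum F(J)\le u^{-1}\sum\nu(\bar J)\le4/u$. □

## 3. Rates on Hellinger balls.

The results of this section hold for every inspection scheme.

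**THEOREM 3.1.** *There is an absolute constant $c_1\in(0,1)$ such that $d_n(F_0,\delta)\le c_1n\delta^2$ implies*
$$\operatorname{Prob}\big(h(\hat F_n,F_0)\ge\delta\big)\le C\exp[-cn\delta^2].\tag{3.1}$$

PROOF. Let $\Omega$ be the event in (3.1). We may assume that it has positive probability, so that $\delta\le1$.

*Step 1: the partition.* On $\Omega$, let $\tilde F$ be the first point of the segment from $F_0$ to $\hat F_n$ with $h(\tilde F,F_0)=\delta$. By Lemma 1.1 and concavity,
$$\int g_{\tilde F}\,dP_n\ge0.\tag{3.2}$$
Define the nonrandom measure
$$\bar F=\tfrac12F_0+\tfrac12E(\tilde F\mid\Omega).$$
Convexity of $h^2$ gives $h(\bar F,F_0)\le\delta$. Hence $d=d_n(\bar F)\le c_1n\delta^2$. Let $B_k=(x_{k-1},x_k)$, $k=1,\dots,d$, be the corresponding gaps, and put $p_k=\bar F(B_k)$. Consider the convex class
$$\mathscr C=\Big\{F\in\mathscr F(F_0,\delta):\sum_kF(B_k)/p_k\le4d\Big\},$$
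where $0/0=0$ and $x/0=\infty$ for $x>0$. Since $E(\tilde F(B_k)\mid\Omega)\le2p_k$, Markov's inequality gives
$$\operatorname{Prob}(\tilde F\in\mathscr C\mid\Omega)\ge1/2.\tag{3.3}$$

*Step 2: exceptional cells.* Put $\eta=1/320$ and require $c_1\le\eta$. Let $\mathscr E$ consist of the cells of two kinds:

- those that have an endpoint in some $B_k$ for which $\bar F(I)\le p_k$;
- those with $F_0(I)\le\eta\bar F(I)$.

The first kind includes all of $\mathscr I_2(B_k)$. If $\bar F(I)\le p_k$, then $\bar F(I)\le2p_k^2/(p_k+\bar F(I))$. By (2.1) and $F_0\le2\bar F$, the first kind thus has $P_0$-measure at most $8d/n$. On the second kind,
$$F_0(I)\le4\eta\Big(\sqrt{\bar F(I)}-\sqrt{F_0(I)}\Big)^2,$$
so its $P_0$-measure is at most $8\eta\delta^2$. Therefore $P_0(\mathscr E)\le\delta^2/20$. The binomial moment generating function now gives
$$\operatorname{Prob}\big(P_n(\mathscr E)+P_0(\mathscr E)>\delta^2/4\big)\le\exp[-n\delta^2/10].\tag{3.4}$$

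*Step 3: fixing finitely many masses.* Define the affine map
$$\xi(F)=\big(F(B_1),\dots,F(B_d),F\{x_1\},\dots,F\{x_{d-1}\}\big).$$
For $z\in\xi(\mathscr C)$, let $\mathscr C_z=\{F\in\mathscr C:\xi(F)=z\}$. Call $z$ *bad* if
$$\sup_{F\in\mathscr C_z}\Big|\int g_F\,d(P_n-P_0)\Big|>\delta^2/2.$$
We claim that, for all sufficiently small $c_1$,
$$\operatorname{Prob}(z\text{ is bad})\le C\exp[-cn\delta^2],\tag{3.5}$$
with $c$ and $C$ not depending on $c_1$.

For $F\in\mathscr C$, the function
$$M_F(t)=\sum_kF(B_k\cap(0,t])/p_k$$
is nondecreasing, with values in $[0,4d]$. If $F,F'\in\mathscr C_z$, their distribution functions agree at each $x_k$, and differ by $p_k(M_F(t)-M_{F'}(t))$ at $t\in B_k$. For $I\in\mathscr I_1(B_k)$, let $e_k(I)$ be its endpoint in $B_k$. By (1.4), for $I\notin\mathscr E$,
$$|g_F(I)-g_{F'}(I)|\le\sum_{k:I\in\mathscr I_1(B_k)}\frac{2p_k}{F_0(I)}\,|M_F-M_{F'}|(e_k(I)).\tag{3.6}$$
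The sum has at most two terms.

Let $W$ be the sum over $k$ of the images under $e_k$ of the measures $p_k^2\,dG/F_0(I)$ on $\mathscr I_1(B_k)\setminus\mathscr E$. On this set $F_0(I)\ge\eta(p_k+\bar F(I))/2$. By (2.1), $W$ has total mass at most $2d/(\eta n)$.

Group the members of $\mathscr C_z$ according to the $\|\cdot\|_W$-bracket that contains $M_F$, and fix a representative in each group. Then (3.6) turns a bracket of size $u$ for $M_F$ into a $\|\cdot\|_{P_0}$-bracket of size $Cu$ for $g_F1_{\mathscr E^c}$. By (A),
$$\mathscr H^B\big(u,\{g_F1_{\mathscr E^c}:F\in\mathscr C_z\},\|\cdot\|_{P_0}\big)\le\frac{Cd^{3/2}}{\sqrt n\,u}.$$
Since $1\le d\le c_1n\delta^2$, the integral in (B), with $\sigma=2\delta$, is at most
$$2\delta+Cd^{3/4}n^{-1/4}\delta^{1/2}\le C\sqrt{c_1}\,\sqrt n\,\delta^2.$$
For small $c_1$, we may therefore apply (B) at the level $\delta^2/4$. Together with (3.4), this proves (3.5).

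*Step 4: varying the masses.* We use a volume argument of the kind that Blum and Kalai (1999) used for universal portfolios. Let $\Lambda$ be the uniform probability measure on the bounded convex set $\xi(\mathscr C)$, relative to its affine hull. Let $Z$ be the random set of bad points. The set of pairs $(z,\text{sample})$ with $z\in Z$ is the image of a Borel set under a Borel map. It is therefore analytic, and Fubini's theorem applies to the completed product measure. With $\tau=1/100$, (3.5) gives
$$\operatorname{Prob}\big(\Lambda(Z)\ge\tfrac12\tau^{2d}\big)\le2C\tau^{-2d}e^{-cn\delta^2}\le2Ce^{-cn\delta^2/2},\tag{3.7}$$
after a last reduction of $c_1$.

Suppose that $\Lambda(Z)<\frac12\tau^{2d}$, and let $F\in\mathscr C$ satisfy $h(F,F_0)=\delta$. The set of $z$ for which $z$ or $(1-\tau)\xi(F)+\tau z$ is bad has measure at most $(1+\tau^{-2d})\Lambda(Z)<1$. So there is an $F'\in\mathscr C$ such that, with $F''=(1-\tau)F+\tau F'$, neither $\xi(F')$ nor $\xi(F'')$ is bad.

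We have $h^2(F'',F)\le\tau h^2(F',F)\le4\tau\delta^2$, and hence $h(F'',F_0)\ge0.8\,\delta$. By concavity and Lemma 1.1,
$$(1-\tau)\int g_F\,dP_n\le\int g_{F''}\,dP_n-\tau\int g_{F'}\,dP_n\le(-0.64+0.5+2.5\tau)\,\delta^2<0.$$
In view of (3.2), the event $\Omega\cap\{\tilde F\in\mathscr C\}$ is thus contained in the event of (3.7). Now use (3.3). □

The same dimension gives a lower bound, by the method of Assouad (1983). We write $\varepsilon_y$ for the point mass at $y$.

**THEOREM 3.2.** *For all $F_0\in\mathscr F$ and $\delta>0$,*
$$R_n(F_0,2\delta)\ge c\min\{\delta^2,\ d_n(F_0,\delta)/n\}.$$

PROOF. By Lemma 2.1, some $F\in\mathscr F(F_0,\delta)$ has disjoint heavy intervals $B_1,\dots,B_r$ with $r\ge d_n(F_0,\delta)/3$. Put
$$\kappa=\min\{1/(128n),\ \delta^2/(4r)\}.$$

Fix $j$ and let $p=F(B_j)$. For $y\in B_j$, set $F^y=F+\frac12(p\varepsilon_y-F|_{B_j})$. For suitable $y,y'\in B_j$,
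$$h^2(F^y,F^{y'})\ge\frac1{32}\int_{\mathscr S(y,y')}\frac{p^2}{p+F(I)}\,dG>\frac1{32n}.$$
One of the two measures, say $F^y$, has squared distance more than $1/(128n)$ from $F$. By continuity, there is a $t\in(0,1/2]$ such that $\Delta_j=t(p\varepsilon_y-F|_{B_j})$ satisfies $h^2(F+\Delta_j,F)=\kappa$.

For $\omega\in\{0,1\}^r$, define
$$F_\omega=F+\sum_j\omega_j\Delta_j,\qquad q_j(I)=\Big(\sqrt{F(I)+\Delta_j(I)}-\sqrt{F(I)}\Big)^2.$$
We have $\Delta_j(I)=0$ unless $I$ has an endpoint in $B_j$. So each $F_\omega(I)$ depends on at most two coordinates of $\omega$.

Let $\omega'$ arise from $\omega$ by changing $\omega_j$ from $0$ to $1$. Then $F_\omega\ge F/2$ and $F_{\omega'}\ge(F+\Delta_j)/2$, so that
$$\Big(\sqrt{F_{\omega'}(I)}-\sqrt{F_\omega(I)}\Big)^2\le2q_j(I).$$
This has two consequences. First, $h^2(F_\omega,F)\le4r\kappa\le\delta^2$ for all $\omega$, so that $F_\omega\in\mathscr F(F_0,2\delta)$. Second, the laws of the sample under $F_\omega$ and $F_{\omega'}$ have total variation distance at most $\sqrt{4n\kappa}<1/2$.

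Fix an estimator $\check F$, a cell $I$, and an index $j$ with $q_j(I)>0$. For at least half of the pairs $(\omega,\omega')$, the other coordinate that affects $I$, if there is one, equals zero. For such a pair, the two values of $\sqrt{F_\omega(I)}$ have squared difference $q_j(I)$. The two mean squared errors of $\sqrt{\check F(I)}$ then have average at least $\frac14q_j(I)(1-\frac12)$. Hence
$$2^{-r}\sum_\omega E_{F_\omega}\Big(\sqrt{\check F(I)}-\sqrt{F_\omega(I)}\Big)^2\ge\frac1{16}\max_jq_j(I)\ge\frac1{32}\sum_jq_j(I).$$
Integration with respect to $G/2$ shows that the average risk is at least $r\kappa/32$. □

**COROLLARY 3.3.** (i) *For all $F_0\in\mathscr F$ and $\delta>0$,*
$$E_{F_0}\min\{h^2(\hat F_n,F_0),\delta^2\}\le C\min\{\delta^2,\ d_n(F_0,\delta)/n\}\le C'R_n(F_0,2\delta),$$
*with $C'$ absolute. In particular, (1.2) holds.*

(ii) *There is an absolute constant $c_2>0$ such that (3.1) holds whenever*
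$$1+\mathscr H\big(c_2\delta,\mathscr F(F_0,2\delta),h\big)\le c_2^2\,n\delta^2.$$

PROOF. Theorem 3.1 applies at every radius $u$ with $d_n(F_0,\delta)/(c_1n)\le u^2\le\delta^2$. Integrating the tail bound gives the first inequality in (i), and Theorem 3.2 gives the second. For (1.2), apply this with any $F\in\mathscr F(F_0,\delta)$ as centre.

Under the condition in (ii), (C) gives $R_n(F_0,2\delta)\le Cc_2^2\delta^2$. For small $c_2$, Theorem 3.2 then implies the hypothesis of Theorem 3.1. □

## 4. The largest local dimension.

For a set $S$ of cells, let $a(S)$ be the number of points of $(0,1)$ that are endpoints of cells in $S$. Define
$$\rho_n=\inf\Big\{\frac{a(S_1)}{n}+\frac{V(S_2)^{1/3}}{n^{2/3}}+b(S_3)\Big\},$$
where the infimum is over all partitions of $\mathscr I$ into three Borel sets. The cells in $S_1$ pose a parametric problem, those in $S_2$ pose a cube root problem, and those in $S_3$ are given up.

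**LEMMA 4.1.** *Let $J\subset(0,1)$ be an open interval, and let $S_1\cup S_2\cup S_3$ contain all cells with an endpoint in $J$. Suppose that $V(S_2)<\infty$. Then a family of disjoint subintervals of $J$ that are heavy for $F$ has at most*
$$a(S_1)+5\big(nF(J)V(S_2)\big)^{1/3}+6nF(J)\,b(S_3)$$
*members.*

PROOF. Let the intervals be $B_j$, with masses $p_j$. Choose $\mathscr S_j=\mathscr S(y_j,y_j')$, with $y_j,y_j'\in B_j$, on which the integral defining $D_F(B_j)$ exceeds $1/n$. A cell belongs to at most two of the $\mathscr S_j$. For each $j$, there is an $i\in\{1,2,3\}$ with
$$\int_{\mathscr S_j\cap S_i}\frac{p_j^2}{p_j+F(I)}\,dG>\frac1{3n}.\tag{4.1}$$

If $i=1$, then $B_j$ contains an endpoint of a cell in $S_1$. This happens for at most $a(S_1)$ indices. If $i=3$, the left side of (4.1) is at most $2p_jb(S_3)$. Since $\sum p_j\le F(J)$, this happens for at most $6nF(J)b(S_3)$ indices.

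For $i=2$, take $\nu$ with $V_\nu=\int_{S_2}dG/\nu(\bar I)<\infty$, and put
$$w_j=\int_{\mathscr S_j\cap S_2}\frac{dG}{\nu(\bar I)},\qquad L_j=\sup_{I\in\mathscr S_j}\frac{\nu(\bar I)}{p_j+F(I)}.$$
Then $\sum w_j\le2V_\nu$, and (4.1) implies $p_j^2L_jw_j>1/(3n)$. For $I\in\mathscr S_j$, the set $I\cup B_j$ is an interval. Hence $L_j>u$ implies $B_j\subset O_u$. By Lemma 2.3,
$$\sum_jp_j\sqrt{L_j}\le\int_0^\infty\min\{F(J),4/z^2\}\,dz=4\sqrt{F(J)}.$$
By Hölder's inequality, the number of indices with $i=2$ is at most
$$(3n)^{1/3}\sum_j\big(p_j\sqrt{L_j}\big)^{2/3}w_j^{1/3}\le\big(96\,nF(J)V_\nu\big)^{1/3}.$$
Take the infimum over $\nu$. □

For the converse, we need a distribution whose own heavy intervals reveal a good partition of $\mathscr I$. We find it by a topological argument.

**THEOREM 4.2.** *For every inspection scheme,*
$$n\rho_n/5\le\max_{F\in\mathscr F}d_n(F)\le18\,n\rho_n.$$
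*Consequently,*
$$c\rho_n\le R_n\le\sup_{F\in\mathscr F}E_F\,h^2(\hat F_n,F)\le C\rho_n.\tag{4.2}$$

PROOF. The upper bound on $d_n(F)$ follows from Lemmas 2.1 and 4.1, with $J=(0,1)$.

Let $m=\max_Fd_n(F)$. Consider the simplex of vectors $x$ with $0=x_0\le x_1\le\dots\le x_m=1$. Its barycentric coordinates are the lengths of the gaps $B_k=(x_{k-1},x_k)$. Put $N_x(I)=\#\{j:x_j\in\bar I\}$. Let $U_k$ be the set of $x$ for which there are $y,y'\in B_k$ with
$$\int_{\mathscr S(y,y')}\frac{dG(I)}{2+N_x(I)}>\frac mn.$$
The function $x\mapsto N_x(I)$ is upper semicontinuous, so $U_k$ is relatively open by Fatou's lemma. The $k$th gap has positive length on $U_k$.

Suppose that $x$ belongs to every $U_k$. Let $F$ put mass $1/m$ on each gap. A cell meets at most $N_x(I)+1$ gaps, so
$$\frac{F(B_k)^2}{F(B_k)+F(I)}\ge\frac1{m(2+N_x(I))}.$$
All $m$ gaps are then heavy for $F$, contrary to Lemma 2.1. It follows from (D) that some $x$ belongs to none of the $U_k$.

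For this $x$, take $S_2=\bigcup_k\mathscr I_1(B_k)$ and $S_3=\bigcup_k\mathscr I_2(B_k)$, and let $S_1$ be the rest. Then $a(S_1)\le m$. We have $N_x=0$ on $S_3$, so Lemma 2.2 gives $b(S_3)\le2m/n$. On $S_2$ we have $N_x\ge1$. With $\nu=(m+1)^{-1}\sum_j\varepsilon_{x_j}$, the same lemma gives
$$V(S_2)\le3(m+1)\sum_k\int_{\mathscr I_1(B_k)}\frac{dG}{2+N_x(I)}\le\frac{8m^3}{n}.$$
Thus $\rho_n\le5m/n$. Since $m\le2n$, (4.2) follows from Theorem 3.2 and Corollary 3.3(i) with $\delta=1$. □

**EXAMPLE 4.3.** The local rate can be much faster than the global one. Let $K=2$, with a joint density that is bounded above and away from zero on $\{0<s<t<1\}$. Let $F_0$ have finite support $A$. Constants in this example depend on $F_0$ and the density.

We show that, for $\delta_n^2=L(\log n)/n$ with $L$ fixed and large enough,
$$R_n(F_0,\delta_n)\asymp\sup_{F\in\mathscr F(F_0,\delta_n)}E_F\,h^2(\hat F_n,F)\asymp\frac{\log n}n\qquad(n\to\infty).\tag{4.3}$$
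This is the rate that Lemma 4.7 of van de Geer (1993) gives for a monotone density that is constant.

The cells that contain $y$ and miss $A$ have $G$-measure at least $c\operatorname{dist}(y,A)$. Hence every $F\in\mathscr F(F_0,\delta)$ satisfies $\int\operatorname{dist}(y,A)\,dF(y)\le C\delta^2$. Cut $(0,1)$ at $A$, and dyadically towards each point of $A$, into $O(\log n)$ open intervals $J$. Do this so that each length satisfies $|J|\le\max\{1/n,\operatorname{dist}(J,A)\}$, and $\sum|J|^{1/2}\le C$. Then
$$\sum_JF(J)|J|\le C\delta^2+1/n.$$

Apply Lemma 4.1 to each $J$. Let $S_1$ be empty, let $S_3$ consist of the cells in $\mathscr I_2(J)$ shorter than $1/n$, and let $S_2$ consist of the other cells with an endpoint in $J$. Let $\nu$ put mass $1/3$ on each end of $J$ and spread the rest uniformly over $J$. This gives
$$b(S_3)\le C/n^2,\qquad V(S_2)\le C|J|(1+|J|\log n).$$
A heavy interval that lies in no $J$ contains a cut point. Summing over $J$ and using Hölder's inequality, we obtain
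$$d_n(F_0,\delta)\le C\log n+C(n\delta^2)^{1/3}(\log n)^{2/3}.$$
If $F\in\mathscr F(F_0,\delta_n)$ and $\delta\ge\delta_n$, then $d_n(F,\delta)\le d_n(F_0,2\delta)\le c_1n\delta^2$ for large $L$. Theorem 3.1 gives the upper bound in (4.3).

For the lower bound, let $y_0=\max A$ and $B_j=(y_0+2^{-j},y_0+2^{1-j})$, for those $j\le\frac12\log_2n$ with $\bar B_j\subset(0,1)$. For large $n$, form $F$ by moving mass $p_j=L_02^j/n$ from $y_0$ into each $B_j$. The cells $(T_2,1]$ with $T_2\in B_j$ have $G$-measure at least $c2^{-j}$, and each has $F$-mass at most $2p_j$. By (2.1), all $B_j$ are heavy if the constant $L_0$ is large enough. Also,
$$h^2(F,F_0)\le\tfrac12\int|F(I)-F_0(I)|\,dG\le C\sum_jp_j2^{-j}\le C(\log n)/n.$$
Thus $d_n(F_0,\delta_n/2)\ge c\log n$ for large $L$, and Theorem 3.2 applies.

## 5. The entropy of the model.

For an atomless scheme, $a(S)<\infty$ implies $G(S)=0$. In that case
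$$\rho_n=\inf_{\lambda>0}\big\{\lambda+n^{-2/3}v(\lambda)^{1/3}\big\}.\tag{5.1}$$
Since $v$ is nonincreasing, it follows that
$$v(2\rho_n)\le8n^2\rho_n^3,\qquad v(\rho_n/2)\ge n^2\rho_n^3/8.\tag{5.2}$$

**THEOREM 5.1.** *The upper bound in (1.3) holds for every scheme and all $\delta>0$. The lower bound holds for every atomless scheme and all $0<\delta\le1/4$.*

PROOF. Take $S$ with $b(S^c)\le\delta^2/2$, and $\nu$ with $V_\nu=\int_SdG/\nu(\bar I)<\infty$. If there is no such pair, the upper bound is trivial.

We decompose each $F\in\mathscr F$ by means of its own sets $O_u$ from Lemma 2.3. Let $F^{(0)}$ be its restriction to $O_4^c$. For $j\ge1$, let $F^{(j)}$ be its restriction to $O_{4^j}\setminus O_{4^{j+1}}$. Then $F=\sum_jF^{(j)}$, and $F^{(j)}$ has mass at most $4^{1-j}$. If $F^{(j)}(I)>0$, then $I\not\subset O_{4^{j+1}}$, so that $\nu(\bar I)\le4^{j+1}F(I)$.

If $F(I)>F'(I)$, we have
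$$\sqrt{F(I)}-\sqrt{F'(I)}\le\sum_j\frac{\big(F^{(j)}(I)-F'^{(j)}(I)\big)_+}{\sqrt{F(I)}},$$
and only indices with $F^{(j)}(I)>0$ contribute. By symmetry, whenever $\nu(\bar I)>0$,
$$\Big|\sqrt{F(I)}-\sqrt{F'(I)}\Big|\le\sum_{j\ge0}2^{j+1}\,\frac{|F^{(j)}(I)-F'^{(j)}(I)|}{\sqrt{\nu(\bar I)}}.\tag{5.3}$$

Let $W$ be the sum of the images of $1_S\,dG/\nu(\bar I)$ under the two endpoint maps. Its mass is $2V_\nu$. For each $j$, cover the distribution functions of the $F^{(j)}$ by $\|\cdot\|_W$-brackets of size $3^{-j}\delta/9$. Classify $F$ by its sequence of brackets. By (A), the logarithm of the number of classes is at most
$$C\sum_j(3/4)^j\sqrt{V_\nu}/\delta\le C\sqrt{V_\nu}/\delta.$$
For $F$ and $F'$ in the same class, the left side of (5.3) has $L_2(G|_S)$-norm at most $\sqrt2\sum_j2^{j+1}3^{-j}\delta/9\le\delta$. The cells in $S^c$ contribute at most $b(S^c)$ to $h^2(F,F')$. Hence $h(F,F')\le\delta$, which proves the upper bound.

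For the lower bound, we may assume that $\mathscr H(\delta)$ is finite. It is at least $\log2$, because the diameter is $1$. Take $n=\lceil\mathscr H(\delta)/\delta^2\rceil$. By (C) and (4.2), $\rho_n\le C\delta^2$. Now (5.2) gives
$$v(2C\delta^2)\le8C^3n^2\delta^6\le32C^3\delta^2\mathscr H(\delta)^2.\qquad\square$$

**COROLLARY 5.2.** *Let the scheme be atomless.*

(i) *The entropy has the order (1.1) if and only if $v(\lambda)\asymp\log(1/\lambda)$ as $\lambda\downarrow0$.*

(ii) *Each of the statements $\mathscr H(\delta)=O(1/\delta)$ and $R_n=O(n^{-2/3})$ is equivalent to the existence of a probability measure $\nu$ on $[0,1]$ with*
$$E\sum_{j=0}^K\frac1{\nu[T_j,T_{j+1}]}<\infty.$$
*In particular, each requires $EK^2<\infty$.*

PROOF. Part (i) is immediate from Theorem 5.1. By that theorem and (5.1), each statement in (ii) is equivalent to $v(0+)<\infty$. It remains to show that $v(0+)=V(\mathscr I)$. The inequality $v(0+)\le V(\mathscr I)$ is clear.

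Suppose that $v(0+)<\infty$. Choose $S_j$ and $\nu_j$ with $b(S_j^c)\le2^{-j}$ and $\int_{S_j}dG/\nu_j(\bar I)\le v(0+)+1/j$. Apply the Borel–Cantelli lemma to the cells containing a given rational point. It shows that $G$-almost every cell lies in $S_j$ for all large $j$. Along a subsequence, $\nu_j$ converges weakly to some $\nu$, and then $\limsup\nu_j(\bar I)\le\nu(\bar I)$. Fatou's lemma gives $V(\mathscr I)\le v(0+)$.

Finally, $\sum_j\nu[T_j,T_{j+1}]\le2$, so the sum of the reciprocals is at least $(K+1)^2/2$. □

**EXAMPLE 5.3.** Suppose that, on the cells $(s,t]$ with $0<s<t<1$ and $t-s\le1/2$, the measure $G$ has a density between $\phi(t-s)/L$ and $L\phi(t-s)$. Put
$$\Gamma(m)=\int_0^{1/2}\frac{x\,\phi(x)}{1+m^2x^2}\,dx,$$
and assume that $\Gamma(1)\ge1/L$. Then, with constants depending only on $L$,
$$R_n\asymp\inf_{m\ge1}\{m/n+\Gamma(m)\}.\tag{5.4}$$

For the upper bound, let $S_3$ consist of those among the above cells that are shorter than $1/m$, and let $S_2=S_3^c$. Let $\nu$ be the average of $\varepsilon_0$, $\varepsilon_1$ and Lebesgue measure. The first cell, the last cell and the cells longer than $1/2$ have total $G$-measure at most $3$, and satisfy $\nu(\bar I)\ge1/6$. Therefore
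$$b(S_3)\le2L\Gamma(m),\qquad V(S_2)\le18+6Lm^2\Gamma(m)\le24Lm^2\Gamma(m).$$
Now use (4.2) and $n^{-2/3}(m^2\Gamma(m))^{1/3}\le m/n+\Gamma(m)$.

For the lower bound, let $F$ be uniform and $m=d_n(F)$. By (2.1), an open interval $B\subset(0,1/2)$ of length $\ell=1/(2m)$ satisfies
$$D_F(B)\ge\frac1L\int_0^{1/2}\min(x,\ell)\,\frac{\ell^2}{\ell+x}\,\phi(x)\,dx\ge\frac{\Gamma(m)}{10Lm}.$$
There are $m$ disjoint intervals of this kind, and they cannot all be heavy. So $\Gamma(m)\le10Lm/n$, while Theorem 3.2 gives $R_n\ge cm/n$. This proves (5.4).

(a) Let $K=2$, with a joint density of order $\phi(t-s)$ for $t-s\le1/2$. Evaluating $\Gamma$, and then using (5.4), (5.2) and Theorem 5.1, we find the following exact orders.

| $\phi(x)$ | $\Gamma(m)$ | $R_n$ | $\mathscr H(\delta)$ |
|---|---|---|---|
| $\log^\beta(1/x)$, $\beta>-1$ | $m^{-2}\log^{1+\beta}(2m)$ | $n^{-2/3}(\log n)^{(1+\beta)/3}$ | $\delta^{-1}\log^{(1+\beta)/2}(1/\delta)$ |
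| $x^{-\gamma}$, $0<\gamma<1$ | $m^{\gamma-2}$ | $n^{-(2-\gamma)/(3-\gamma)}$ | $\delta^{-2/(2-\gamma)}$ |

The case $\beta=0$ proves (1.1) for densities bounded above and away from zero. It also shows that no estimator improves on the rate $n^{-1/3}(\log n)^{1/6}$ uniformly over $\mathscr F$. For $\beta>0$, the density can be taken to lie in every $L_p$ with $p<\infty$, and the conjecture fails.

(b) Let the inspection times be the order statistics of $k\ge2$ independent uniform variables. Then $\phi(x)=k(k-1)(1-x)^{k-2}$, and $e^{-2kx}\le(1-x)^{k-2}\le4e^{-kx}$ on $[0,1/2]$. Hence $\Gamma(m)\asymp1$ for $m\le k$, and $\Gamma(m)\asymp(k/m)^2\log(2m/k)$ for $m\ge k$. Uniformly in $2\le k\le n$,
$$R_n\asymp(k/n)^{2/3}\log^{1/3}(2n/k).$$
This quantifies the remark in Example 3.3(b) of van de Geer (1993) that more informative observations can make Hellinger consistency harder.

## 6. More on two inspections.

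Example 5.3 leaves the question of how slow the rate can be, and which intermediate orders occur. For two inspections with a joint density, the next theorem answers both.

**THEOREM 6.1.** (i) *For every scheme, $\sum_{n\ge2}R_n^2\le C\,EK$.*

(ii) *Consider the positive sequences $(r_n)_{n\ge1}$ such that*
$$r_n\text{ is nonincreasing},\qquad n^{2/3}r_n\text{ is nondecreasing},\qquad\sum_nr_n^2<\infty.\tag{6.1}$$
*Every atomless scheme with $EK<\infty$ has $R_n\asymp r_n$ for such a sequence. Conversely, for every such sequence there is a scheme with $K=2$ and a joint density for which $R_n\asymp r_n$.*

PROOF. (i) Choose points $y_1,y_2,\dots$ successively. Let $b_k$ be the value of $b$ on the set of cells that miss $y_1,\dots,y_{k-1}$. Choose $y_k$ so that those among these cells that contain $y_k$ have $G$-measure at least $b_k/2$. Then $b_k$ is nonincreasing, and $\sum b_k\le2G(\mathscr I)=2(EK+1)$.

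The averages $\alpha_m=m^{-1}\sum_{k\le m}\sqrt{b_k}$ are nonincreasing. By Hardy's inequality,
$$\sum_m\alpha_m^2\le4\sum_kb_k\le8(EK+1).$$
Let $S_2$ be the set of cells that contain one of $y_1,\dots,y_m$, and let $S_3=S_2^c$. Taking $\nu$ proportional to $\sum_{k\le m}\sqrt{b_k}\,\varepsilon_{y_k}$ gives $V(S_2)\le(m\alpha_m)^2$. Also $b(S_3)=b_{m+1}\le\alpha_m^2$. Therefore
$$\rho_n\le(m\alpha_m/n)^{2/3}+\alpha_m^2\le m/n+2\alpha_m^2.$$

Put $m(z)=1+\#\{m:4\alpha_m^2>z\}$. Then $\rho_n>z$ implies $n<2m(z)/z$. Since $\rho_n\le b(\mathscr I)=1$,
$$\sum_n\rho_n^2=\int_0^12z\,\#\{n:\rho_n>z\}\,dz\le4\int_0^1m(z)\,dz\le4+16\sum_m\alpha_m^2.$$
With (4.2), this proves (i).

(ii) For the first assertion, take $r_n=\rho_n$ and use (5.1) and the last display.

For the converse, constants may depend on $(r_n)$. Put $x_n=nr_n$. This sequence increases to infinity, and $x_{n+1}-x_n\le r_n$. Define
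$$\psi(0)=0,\qquad\psi(x)=\inf_k\sqrt{r_k}\,(x_k+x),\quad x>0.$$
The function $\psi$ is concave and nondecreasing, and $\psi(x)/x$ is nonincreasing. By (6.1), $x_k\sqrt{r_k}$ is nondecreasing. Treating $k\ge n$ and $k\le n$ separately, we get
$$\sqrt{r_n}\le\psi(x_n)/x_n\le2\sqrt{r_n}.\tag{6.2}$$
Hence $\int_{x_1}^\infty(\psi(x)/x)^2\,dx\le4\sum r_n^2<\infty$. The numbers
$$w_i=(\psi(i)-\psi(i-1))^2\le(\psi(i)/i)^2$$
are thus nonincreasing, with a finite positive sum $w$.

Choose disjoint nondegenerate closed intervals $J_i\subset(0,1)$, with midpoints $z_i$. With probability $w_i/w$, let $T_1$ and $T_2$ be independent and uniform on the first and last thirds of $J_i$. The middle cell then lies in $J_i$ and contains $z_i$. By (4.2), it suffices to show that $\rho_n\asymp r_n$. Put $M=\lceil x_n\rceil\asymp nr_n$.

For the upper bound, let $S_3$ consist of the middle cells in the $J_i$ with $i>M$, and let $S_2=S_3^c$. Take
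$$\nu=\tfrac13\Big(\varepsilon_0+\varepsilon_1+\psi(M)^{-1}\sum_{i\le M}\sqrt{w_i}\,\varepsilon_{z_i}\Big).$$
By (6.1) and (6.2),
$$b(S_3)\le w_{M+1}/w\le Cr_n,\qquad V(S_2)\le6+3\psi(M)^2/w\le Cn^2r_n^3.$$
So $\rho_n\le Cr_n$.

For the lower bound, let $\lambda=2\rho_n$. By (5.1), there is an $S$ with $b(S^c)\le\lambda$ and $V(S)\le n^2\lambda^3$. Let $m$ be the number of $i$ with $w_i>2w\lambda$. For $i\le m$, the set $S$ contains at least half of the $G$-measure of the middle cells in $J_i$. By the Cauchy–Schwarz inequality,
$$V(S)\ge\inf_\nu\sum_{i\le m}\frac{w_i}{2w\,\nu(J_i)}\ge\frac{\psi(m)^2}{2w}.$$
It follows that
$$nr_n^{3/2}\le\psi(M)\le\psi(m)+M\sqrt{2w\lambda}\le Cn\lambda^{3/2}+Cnr_n\sqrt\lambda.$$
Hence $\lambda\ge cr_n$. □

For example, two inspections with a joint density can give $R_n\asymp n^{-1/2}(\log n)^{-\beta}$ if and only if $\beta>1/2$.
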